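# Long-Run Accuracy of Variational Integrators at Low Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Geometric Langevin Algorithm (GLA) alternates a variational integrator with an Ornstein–Uhlenbeck flow. Bou-Rabee and Owhadi showed that, at fixed friction, its sampling error has the order of the integrator's energy error. This paper asks whether the same holds uniformly in the friction. With one degree of freedom and a mild twist condition, GLA started in equilibrium stays there to full order for any fixed number of relaxation times, however small the friction. With two degrees of freedom this is false for a generic smooth potential and for splitting integrators of every order. Along a sequence of step-sizes tending to zero, the invariant measure stays a fixed distance from the Gibbs measure at all sufficiently small frictions. It suffices that the friction lie below any prescribed threshold that decays faster than all powers of the step-size.

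## 1 Introduction

**Overview.** Bou-Rabee and Owhadi [5] compose a variational integrator of order $r$ and step-size $h$ with an exact Ornstein–Uhlenbeck flow of friction $\gamma$. They prove that the invariant measure is $O(h^r)$ from the Boltzmann–Gibbs measure, and conclude that the energy error governs the sampling error. Their constant is proportional to the relaxation time, which grows like $1/\gamma$ as $\gamma\to0$. Yet in their example of the linear oscillator, the invariant measure of the Störmer–Verlet scheme does not depend on $\gamma$ at all. A variational integrator is also expected to need no thermostat to keep its energy error small. Can the dependence on $\gamma$ be removed?

Later work refines the estimate in other directions. Expansions of the bias at fixed friction are given in [1, 15], and [15] also treats $\gamma\to\infty$. The nonasymptotic bounds of [16, 18] keep the friction bounded below. At low friction the inverse of the generator has norm of order $1/\gamma$ [13, 15], which obstructs the usual proofs but does not show that the bias is large. To our knowledge, neither a full-order bound valid for all frictions on a class of nonlinear systems nor a generic failure of such a bound has appeared.

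This paper proves both. The question reduces to whether the integrator has an almost conserved quantity, close to the Gibbs density, with one square-integrable derivative. In one degree of freedom KAM circles supply one. In two degrees of freedom Arnold diffusion rules one out. Although the diffusing orbits we use have measure zero, they fill hypersurfaces, on which such a function has a trace.

Several ideas are borrowed. Sobolev first integrals govern large-drift limits of elliptic equations [4, 8]. KAM theory for symplectic integrators is due to Shang [21, 22]. Energy transport along a family of homoclinic orbits is Mather's acceleration mechanism, in the geometric form of [10, 11]; here the time-step plays the role of the periodic forcing. Our treatment of stable and unstable fibers is a quantitative Hopf argument. Numerical energy drift is studied in [9], and a potential tuned to the step-size is used for a different lower bound in [7].

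**Organization of the Paper.** §2 states the results, and §3 collects the hypotheses and two classical tools. §4 proves accuracy at polynomially small friction (Theorem 2.1), accuracy at all frictions in one degree of freedom (Theorem 2.2), and generic failure in two (Theorem 2.3). §5 applies the results to the examples of [5]. The Appendix supplies the homoclinic orbits.

**Limitations.** The positive results concern the chain started in equilibrium, and are informative for $o(h^{-2r})$ relaxation times. They make no claim about an invariant measure, which need not exist under our hypotheses. The negative result covers both the chain and its invariant measures. It is a Baire category statement in $C^\infty$, it holds along a sequence of step-sizes, and its constant is not explicit. The frictions involved are far below those normally used in molecular dynamics.

**Extension to higher dimensions.** GLA factorizes over uncoupled coordinates, and total variation dominates that of any marginal. Theorem 2.3 therefore gives counterexamples in every dimension $n\ge2$. Genericity is proved only for $n=2$.

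## 2 Main Results of Paper

**Inertial Langevin.** Let $x=(q,p)\in\mathbb R^{2n}$ and $H=\frac12|p|^2+U(q)$. The equations
$$dq=p\,dt,\qquad dp=-\nabla U(q)\,dt-\gamma p\,dt+\sqrt{2\gamma/\beta}\,dB_t$$
preserve the measure $\mu$ with density $\pi=Z^{-1}e^{-\beta H}$. The inverse temperature $\beta$ is fixed throughout.

**Geometric Langevin Algorithm.** Let $\theta_h$ be a variational integrator of order $r\ge1$ for $H$. One step of GLA is
$$(q,p)\mapsto\theta_h\Big(q,\ e^{-\gamma h}p+\sqrt{(1-e^{-2\gamma h})/\beta}\ \xi\Big),\qquad \xi\sim\mathcal N(0,I).$$
Let $P$ be its transition kernel. As in [5], the deviation from equilibrium after $k$ steps is
$$\Delta_h^k=\mu P^k-\mu,\qquad |\Delta_h^k|_{TV}=\sup_{|g|\le1}|\Delta_h^k(g)|.$$
Any invariant probability measure $\mu_h$ of GLA satisfies
$$|\Delta_h^k|_{TV}\le2\,|\mu_h-\mu|_{TV}.\tag{2.1}$$
The number of relaxation times elapsed after $k$ steps is $\gamma kh$.

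**Properties of GLA.** The assumptions are stated in §3. The first theorem rests on standard backward error analysis and serves as a baseline.

**Theorem 2.1 (Polynomial Friction).** *Assume 3.1 and 3.2. For every $M$ there exist $C,h_c>0$ such that for all $h<h_c$, $\gamma\ge h^M$ and $k\ge0$,*
$$|\Delta_h^k|_{TV}\le Ch^r\sqrt{1+\gamma kh}.\tag{2.2}$$

In one degree of freedom no restriction on the friction is needed.

**Theorem 2.2 (Uniform Accuracy).** *Let $n=1$ and assume 3.1–3.3. There exist $C,h_c>0$ such that (2.2) holds for all $h<h_c$, all $\gamma>0$ and all $k\ge0$.*

Call a function of $h$ *negligible* if it is $O(h^A)$ for every $A$. Fix a potential $U_*$ on $\mathbb R^2$ satisfying Assumption 3.1, and let
$$\mathcal U=U_*+C_b^\infty(\mathbb R^2),$$
where $C_b^\infty$ is the Fréchet space of functions bounded together with all their derivatives. The main result is the following.

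**Theorem 2.3 (Generic Failure).** *Let $n=2$, assume 3.2, and let $\gamma_*(h)>0$ be negligible. For every $U$ in a residual subset of $\mathcal U$ there exist $c>0$ and $h_j\to0$ such that, for $h=h_j$ and all $0<\gamma\le\gamma_*(h)$,*
$$\max_{k\le1/(\gamma h)}|\Delta_h^k|_{TV}\ge2c.$$
*In particular, every invariant probability measure of GLA satisfies $|\mu_h-\mu|_{TV}\ge c$.*

**Implications.** The polynomial range in Theorem 2.1 is optimal for smooth potentials. Below it GLA generically loses consistency within one relaxation time, although its local energy error is still $O(h^{r+1})$. Raising the order of the integrator does not help.

## 3 Preliminaries

**Assumption 3.1 (Potential Energy).** $U\in C^\infty(\mathbb R^n)$, and:

- **U1)** each derivative of $U$ grows at most polynomially;
- **U2)** $U(q)\ge A_1|q|^2-A_2$ for some $A_1,A_2>0$.

**Assumption 3.2 (Variational Integrator).** $\theta_h$ is a splitting method of order $r$. That is, it is a finite composition of kicks $p\mapsto p-c_ih\nabla U(q)$ and drifts $q\mapsto q+d_ihp$, with fixed coefficients satisfying $\sum c_i=\sum d_i=1$.

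All three integrators tested in [5] have this form. Each such $\theta_h$ is a symplectic diffeomorphism of $\mathbb R^{2n}$.

**Assumption 3.3 (Twist).** Here $n=1$, and $T(E)$ denotes the period on a family of closed orbits of $H$.

- **T1)** The critical points of $U$ are nondegenerate, its local maxima have distinct heights, and $C^{-1}\le U''\le CU$ outside a compact set.
- **T2)** $T'$ has no zero of infinite order, even at the bottom of a well, and $|T'(E)|\ge E^{-C}$ for large $E$.

Under **T1** there are finitely many families, and $T$ is bounded as $E\to\infty$.

**Modified Hamiltonians.** There are smooth functions $H_j$, linear combinations of iterated Poisson brackets of $U$ and $|p|^2/2$, with the following property [12, Chapters III and IX]. The Taylor series of $\theta_h$ in $h$ agrees through order $N+1$ with that of the time-$h$ flow of
$$G_N=H+\sum_{j=r}^Nh^jH_j.$$
By **U1** and Taylor's formula, on balls of radius $O(\sqrt{\log(1/h)})$ these two maps differ by $O(h^{N+1})$ in every $C^m$ norm.

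**Invariant circles.** We use Shang's version for maps [22] of Pöschel's theorem [20], in the following weakened form. Write $\mathbb T=\mathbb R/\mathbb Z$.

**KAM Theorem.** *There exist $m,m'$ such that the following holds for all small $\lambda>0$. Let $\mathcal I$ be an interval with $\lambda\le|\mathcal I|\le1/\lambda$, and define $(\varphi,I)\mapsto(\varphi',I')$ on $\mathbb T\times\mathcal I$ by*
$$I=I'+\partial_\varphi F_1(\varphi,I'),\qquad\varphi'=\varphi+F_0'(I')+\partial_IF_1(\varphi,I').$$
*Suppose $|F_0''|\ge\lambda$, $\|F_0\|_{C^m}\le1/\lambda$ and $\|F_1\|_{C^m}\le\lambda^{m'}$. Then there are a closed set $\mathcal C\subset\mathcal I$ with $|\mathcal I\setminus\mathcal C|\le\lambda$, and a $C^1$ diffeomorphism $\Psi$ of $\mathbb T\times\mathcal I$ with $\|\Psi-\mathrm{id}\|_{C^1}\le\lambda$, such that $\Psi(\mathbb T\times\{I\})$ is invariant for every $I\in\mathcal C$.*

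In [22] the function $F_0$ is analytic, and the estimates depend polynomially on the Diophantine constant, the width of analyticity and the bounds on $F_0''$. To get the form above, extend $F_0$ and convolve it at scale $\lambda^3$ with a kernel whose Fourier transform is smooth, compactly supported and equal to $1$ near $0$. Then move the difference into $F_1$.

## 4 Analysis of GLA

### 4.1 Polynomial Friction

The first lemma turns an almost conserved density into an error estimate.

**Lemma 4.1.** *Let $u$ be Lipschitz with compact support, and put $Du=\nabla_pu+\frac\beta2pu$. Set*
$$\epsilon_1=\|u-\sqrt\pi\|_2+\|Du\|_2,\qquad\epsilon_2=\|u^2\circ\theta_h-u^2\|_1.$$
*If $\epsilon_1\le1$, then*
$$|\Delta_h^k|_{TV}\le6\epsilon_1\big(1+\sqrt{\gamma kh/\beta}\big)+2k\epsilon_2.$$

*Proof.* Put $s=\gamma kh/\beta$. We may assume $k\epsilon_2\le1$ and $s\epsilon_1^2\le1$, since otherwise the right side is at least $2$.

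Let $g\in C_c^\infty$ with $|g|\le1$. Join $g$ to $P^kg$ by a curve $g_t$, $0\le t\le kh$, which makes $k$ jumps $g_t\mapsto g_t\circ\theta_h$ and between them solves $\partial_tg_t=\frac\gamma\beta(\Delta_p-\beta p\cdot\nabla_p)g_t$. Then $|g_t|\le1$, and each jump changes $\int u^2g_t$ and $\int u^2g_t^2$ by at most $\epsilon_2$. Between jumps,
$$\frac d{dt}\int u^2g_t=-\frac{2\gamma}\beta\int u\nabla_pg_t\cdot Du,$$
$$\frac d{dt}\int u^2g_t^2=-\frac{2\gamma}\beta\|u\nabla_pg_t\|_2^2-\frac{4\gamma}\beta\int g_tu\nabla_pg_t\cdot Du\le-\frac\gamma\beta\|u\nabla_pg_t\|_2^2+\frac{4\gamma}\beta\epsilon_1^2.$$
The second relation gives
$$\frac\gamma\beta\int_0^{kh}\|u\nabla_pg_t\|_2^2\,dt\le\|u\|_2^2+k\epsilon_2+4s\epsilon_1^2\le9.$$
The first relation and Cauchy–Schwarz then give $|\int u^2(P^kg-g)|\le k\epsilon_2+6\epsilon_1\sqrt s$. Finally, $\|u^2-\pi\|_1\le3\epsilon_1$. ∎

*Proof of Theorem 2.1.* Let $B=2r+1$, $R=(2B/\beta)\log(1/h)$ and $G=G_N$. By **U2**, the set $\Omega=\{H<R+1\}$ lies in a ball of radius $O(\sqrt{\log(1/h)})$. On $\Omega$, the function $G-H$ and its derivatives are $O(h^r)$ times a polynomial in $|x|$. Define
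$$u_0=Z^{-1/2}\big(e^{-\beta G/2}-h^B\big)_+\quad\text{on }\Omega,\tag{4.1}$$
and $u_0=0$ elsewhere. Its support $\{G\le R\}$ is a compact subset of $\Omega$.

Since $D\sqrt\pi=0$, replacing $H$ by $G$ contributes $O(h^r)$ to $\epsilon_1$. The truncation contributes $O(h^B\log^C(1/h))$. The flow of $G$ preserves $u_0$, so $\epsilon_2=O(h^N)$.

Take $N\ge M+2r+1$. Then $k\epsilon_2\le Ch^{2r}\gamma kh$ for $\gamma\ge h^M$. Lemma 4.1 gives (2.2) when $h^{2r}\gamma kh\le1$, and otherwise (2.2) is trivial. ∎

### 4.2 Uniform Accuracy

We now replace $u_0$ by an exactly conserved function. Keep the notation above and work in $\Omega$. For small $h$, the function $G$ has the same pattern of minima and saddles as $H$, and the same families of closed orbits. Let $T_G$ be its period function.

**Lemma 4.2.** *Fix $m$. Up to a set of area $O(h^B)$, the set $\{G<R\}$ is a union of boundedly many annuli of closed orbits on which $|T_G'|\ge h^C$, and on which the action-angle map and its inverse have $C^m$ norm $O(h^{-C})$. The exponent $C$ does not depend on $N$.*

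*Proof.* Consider three ranges of energy.

Near a saddle value $E_c$ of $G$, the Morse lemma with parameters gives, on each adjacent family,
$$T_G=a(E)\log(1/|E-E_c|)+b(E),$$
with $a>0$ and $b$ smooth in $(E,h)$. Thus $|T_G'|\ge1$ on a neighborhood of fixed size.

For large $E$, put $G_s=H+s(G-H)$ and $Y=\nabla G_s/|\nabla G_s|^2$. By the coarea formula, time integrals over the orbit $\{G_s=E\}$ satisfy
$$\partial_E\oint F\,dt=\oint\operatorname{div}(FY)\,dt,\qquad\partial_s\oint F\,dt=\oint\big[\partial_sF-\operatorname{div}((G-H)FY)\big]dt.$$
Taking $F=1$ and $F=\operatorname{div}Y$ shows that $T_G-T$ and $T_G'-T'$ are $O(h^r\log^C(1/h))$ for $E\le R$. So $T_G$ is bounded and $|T_G'|\ge E^{-C}/2$.

On the remaining compact ranges, $T_G\to T$ in $C^\infty$. At the bottom of a well this follows from the Morse lemma, with $E$ measured from the bottom. By **T2**, these ranges are covered by finitely many intervals on each of which some $T_G^{(j)}$, $j\ge1$, stays away from zero. Hence $\{|T_G'|<\delta\}$ lies in boundedly many intervals of total length $O(\delta^c)$, for some $c>0$.

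Remove these intervals, with $\delta^c=h^B$, together with the $h^{B+1}$-neighborhoods of the critical values. The area element is $T_G\,dE$, so the area removed is $O(h^B)$.

On what remains, $|\nabla G|\ge h^C$. By **T1**, the period of an orbit times the maximum of $|\nabla^2G|$ on it is $O(\log(1/h))$. Gronwall's lemma therefore bounds the derivatives of the flow over one period by $h^{-C}$. Measure the angle from a gradient line of $G$. The implicit function theorem gives bounds of the same form for $T_G$, for the coordinates and for their inverse. ∎

*Proof of Theorem 2.2.* In the coordinates of Lemma 4.2, $\theta_h$ is an $O(h^{N-C})$ perturbation of the twist map with $F_0(I)=hE(I)$, for which $F_0''=-hT_G'/T_G^3$. The perturbation has a periodic generating function $F_1$, because $\theta_h$ preserves the area enclosed by a curve. Take $\lambda=h^{C'}$ with $C'$ large, and then take $N$ large. After trimming each action interval by $\lambda$ and discarding those shorter than $\lambda$, the KAM Theorem applies on every annulus.

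Since $G$ has no local maximum, each component of $\{G<E\}$ is a disc $\mathcal O(E)$ bounded by one closed orbit. With $w(E)=\frac\beta2Z^{-1/2}e^{-\beta E/2}$,
$$u_0(x)=\sum_{\text{families}}\int_{E<R}\mathbf 1_{\mathcal O(E)}(x)\,w(E)\,dE.$$
Define $u$ by the same formula, keeping only energies whose action lies in one of the sets $\mathcal C$, and replacing $\mathcal O(E)$ by the disc bounded by the corresponding invariant circle. These discs are invariant, so $u\circ\theta_h=u$.

The contribution of one annulus to $u$ is constant on either side of the annulus. Within it, the contribution is a Lipschitz function of the action component $\tilde I$ of $\Psi^{-1}$. Almost everywhere, therefore, $\nabla u=-w(E(\tilde I))E'(\tilde I)\nabla\tilde I$ on the union of the invariant circles, and $\nabla u=0$ elsewhere.

On the circles, $\nabla u-\nabla u_0=O(\lambda h^{-C})$. The rest of $\{G<R\}$ has area $O(h^B)$, and $\nabla u_0$ is bounded. Hence $\|\nabla(u-u_0)\|_2=O(h^{B/2})$. Both functions vanish outside $\Omega$, so Poincaré's inequality gives
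$$\|u-u_0\|_2+\|D(u-u_0)\|_2=O\big(h^{B/2}\log(1/h)\big)=O(h^r).$$
Lemma 4.1 now applies with $\epsilon_1=O(h^r)$ and $\epsilon_2=0$. ∎

### 4.3 Generic Failure

We begin with a converse to Lemma 4.1: if GLA is accurate, the integrator has an almost conserved density near $\pi$.

**Lemma 4.3.** *Let $K$ be a ball, $\gamma h\le\frac12$, $N=\lfloor1/(\gamma h)\rfloor$ and $\bar\Delta=\max_{k\le N}|\Delta_h^k|_{TV}$. There is a function $v$ with*
$$\|v\|_\infty+\|v\|_2+\|\nabla_pv\|_2\le R_0,\tag{4.2}$$
$$\|v\circ\theta_h-v\|_{L^2(K)}\le R_0\sqrt{\gamma h},\qquad\|v-\pi\|_2\le R_0\big(\sqrt{\bar\Delta}+\sqrt{\gamma h}\big).$$
*Here $R_0$ depends only on $n$, $\beta$, $K$ and an upper bound for $\pi$.*

*Proof.* Let $\rho_k$ be the density of $\mu P^k$. The Ornstein–Uhlenbeck step is a heat flow followed by a dilation. Thus $\rho_{k+1}\circ\theta_h=\mathcal S\tilde\rho_k$, where
$$\tilde\rho_k=e^{\sigma\Delta_p}\rho_k,\qquad\sigma=\frac{e^{2\gamma h}-1}{2\beta},\qquad\mathcal Sf(q,p)=e^{n\gamma h}f(q,e^{\gamma h}p).$$
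Hence $\|\rho_k\|_2^2\le\|\rho_k\|_\infty\le e^n\|\pi\|_\infty$ for $k\le N$. Since $\|\rho_{k+1}\|_2^2=e^{n\gamma h}\|\tilde\rho_k\|_2^2$, telescoping gives
$$\sum_{k<N}\big(\|\rho_k\|_2^2-\|\tilde\rho_k\|_2^2\big)\le C.$$
By Plancherel's theorem, the $k$th term dominates both $\|\rho_k-\tilde\rho_k\|_2^2$ and $2\sigma\|\nabla_p\tilde\rho_k\|_2^2$.

Let $v$ and $\bar\rho$ be the averages of $\tilde\rho_k$ and $\rho_k$ over $k<N$. By convexity, (4.2) holds and $\|v-\bar\rho\|_2^2\le C/N$. Also $\|\bar\rho-\pi\|_2^2\le C\bar\Delta$. Finally,
$$v\circ\theta_h-v=\Big(v-\bar\rho-\frac{\rho_N-\rho_0}N\Big)\circ\theta_h+(\mathcal Sv-v),$$
and the last term is $O(\gamma h)$ in $L^2(K)$ by (4.2). ∎

From now on $n=2$. Call $U_0\in\mathcal U$ *chaotic* if its Hamiltonian flow has a hyperbolic periodic orbit with a homoclinic orbit that is transverse within its energy level and along which $p\ne0$. Chaotic potentials are dense in $\mathcal U$ by Lemma 7.2.

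Fix a chaotic $U_0$, with homoclinic orbit at energy $E_0$. Let $K$ be a ball containing $\{H\le E_0+6\}$, and choose $R_0$ so that Lemma 4.3 holds for all $U$ near $U_0$. Call $v$ *admissible* for $(U,h)$ if it satisfies (4.2) and
$$\|v\circ\theta_h-v\|_{L^2(K)}\le\eta(h):=R_0\sqrt{h\gamma_*(h)}.$$
Let $\mathcal D(U,h)$ be the infimum of $\|v-\pi\|_2$ over admissible $v$.

**Lemma 4.4.** *There are a neighborhood $\mathcal V$ of $U_0$ and $c_0>0$ with the following property. For every $U\in\mathcal V$ and $M\ge6$ there are $W_h\in C_c^\infty(\mathbb R^2)$, with $\|W_h\|_{C^m}=O(h^{M-m})$ for each $m$, such that $\mathcal D(U+W_h,h)>c_0$ along a sequence $h\to0$.*

The perturbation $W_h$ is a ridge of height $h^M$ and width comparable to $h$, laid across the homoclinic orbit. The exact flow crosses it with no change of energy. The integrator gains or loses energy according to where it evaluates the force. We show that this forces an admissible $v$ to take the same value on unstable manifolds of different energies, which $\pi$ does not do.

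*Proof.* Let $H$ be the Hamiltonian of $U$ and $K_i=\{H\le E_0+i\}$. We may assume $K_5\subset K$. Write $X\approx0$ if $X$ is negligible. Negligible quantities remain so when multiplied by a fixed power of $1/h$.

**Step 1: Invariant manifolds.** By Borel's lemma there is a smooth $G(x,h)$ whose Taylor series in $h$ on $K$ is $H+\sum h^jH_j$. Let $\Phi^t$ be its flow, and let $\theta^0$ be the integrator for $U$. Then $\theta^0-\Phi^h$ is negligible in every $C^m(K_5)$.

Hyperbolic orbits and transverse homoclinic orbits persist. So there is a short interval $J$ about $E_0$, independent of $U\in\mathcal V$, such that for $E\in J$ and small $h$ the level $\{G=E\}$ contains a hyperbolic periodic orbit with a transverse homoclinic orbit $\Gamma(E,t)$. Let $T(E)$ be the period, doubled if the multipliers are negative, and let $\kappa(E)\ge\kappa_0>0$ be the Floquet exponent.

The unstable and stable manifolds have parametrizations $\sigma^u,\sigma^s:J\times\mathbb T\times\mathbb R\to\mathbb R^4$ with
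$$\Phi^t\sigma^u(E,\varphi,a)=\sigma^u(E,\varphi+t/T,e^{\kappa t}a),\qquad\Phi^t\sigma^s(E,\varphi,b)=\sigma^s(E,\varphi+t/T,e^{-\kappa t}b).\tag{4.3}$$
These are immersions, smooth also in $h$, and they agree at $a=b=0$ [6].

By Lemma 7.1, some point of configuration space is visited exactly once by the homoclinic orbit of $U_0$ and never by the periodic orbit. Take it as the origin, with the $q_1$-axis along the velocity. Shrink $J$ and $\mathcal V$ so that each $\Gamma(E,\cdot)$ crosses a fixed small square $Q$ about the origin just once, close to that axis, and the periodic orbits avoid $Q$. Normalize time so that $q_1=0$ at $t=0$, and let $p_1(E)>0$ be the first momentum component there. Rescale $a$ and $b$ so that $\sigma^u$ and $\sigma^s$ stay away from $Q$ for $|a|,|b|\le2$.

**Step 2: The ridge.** Put $\varepsilon=h^M$ and
$$W_h(q)=\varepsilon\,w(q_1/h)\,\chi(q_2).$$
Here $w\ne0$ is a bump function supported in a small interval about $0$, and $\chi$ is a cutoff equal to $1$ near the crossing points, with $\operatorname{supp}W_h\subset Q$. Let $\theta$ be the integrator for $U+W_h$. Then $\theta-\theta^0$ is $O(\varepsilon)$ in $C^0$ and $O(h^{M-2})$ in $C^2$.

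It is convenient to use
$$\Theta=\Phi^h\circ(\theta^0)^{-1}\circ\theta.$$
This map preserves volume and differs negligibly from $\theta$. It equals $\Phi^h$ on any step that evaluates no force on the ridge.

Each step of $\theta$ or $\Theta$ changes $H$ by $O(h^2)$ and is $O(h)$ from the identity in $C^2$. So for $|j|h=O(\log(1/h))$, orbits from $K_1$ stay in $K_2$, and for some $L\ge\kappa_0$,
$$\|\Theta^j\|_{C^2(K_1)}\le Ce^{L|j|h}.\tag{4.4}$$

**Step 3: Regularity in all directions.** Let $v$ be admissible for $(U+W_h,h)$. Fix a small $\tau>0$ and let $N=\lfloor\tau/h\rfloor$. The map $\theta^N$ is bounded in $C^2$ and converges in $C^1$ to the time-$\tau$ flow of $H$, for which $\partial q(\tau)/\partial p(0)$ is invertible. Hence the fields $\partial_{p_i}$ and $Y_i=(\theta^N)_*\partial_{p_i}$ form a frame on $K_4$, with uniform $C^1$ bounds.

The function $g=v-v\circ\theta^{-N}$ has norm at most $\eta/h$ in $L^2(K_4)$, and
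$$Y_iv=(\partial_{p_i}v)\circ\theta^{-N}+Y_ig.$$
Let $\zeta$ be a cutoff equal to $1$ on $K_3$ and supported in $K_4$. It follows that $\nabla(\zeta v)=F+\operatorname{div}F'$, with $\|F\|_2\le C$ and $\|F'\|_2\le C\eta/h$. In Fourier variables, $|\widehat{\zeta v}|\le|\hat F|/|\xi|+|\hat F'|$. Mollifying $\zeta v$ at scale $\eta/h$ therefore changes it by $O(\eta/h)$ in $L^2$ and gives a smooth function bounded in $H^1$ and $L^\infty$. We denote this function by $v$ from now on.

We use two standard inequalities. If $\mathcal M$ is the Hardy–Littlewood maximal function of $|\nabla v|$, then
$$|v(y)-v(y')|\le C|y-y'|\big(\mathcal M(y)+\mathcal M(y')\big),\qquad\|\mathcal M\|_2\le C.\tag{4.5}$$
For $\sigma=\sigma^u$ or $\sigma^s$, on any bounded parameter set, the trace inequality gives
$$\int|f\circ\sigma|\le C\|f\|_{L^2(K_1)}^{1/2}\|f\|_{H^1(K_1)}^{1/2}.\tag{4.6}$$

By admissibility and (4.5), $\|v\circ\Theta-v\|_{L^2(K_2)}\approx0$. Telescoping, and then using (4.4) and (4.6), we obtain
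$$\|v\circ\Theta^j-v\|_{L^2(K_1)}\approx0,\qquad\int|v\circ\Theta^j\circ\sigma-v\circ\sigma|\approx0,\tag{4.7}$$
uniformly for $|j|h\le A\log(1/h)$, for each fixed $A$.

**Step 4: Values at a crossing.** The traces of an $H^1$ function on two intersecting hypersurfaces need only agree at a logarithmic rate. Hyperbolicity improves this to a power.

Let $x^u(z,a)$ and $x^s(z,b)$ be curves through a point $x(z)$, at $a=b=0$, where $z$ ranges over a bounded two-dimensional set and $G(x(z))\in J$. Suppose that, uniformly in $h$:

- near $a=b=0$, the map $\Xi(z,a,b)=x^u(z,a)+x^s(z,b)-x(z)$ is bounded in $C^2$, with Jacobian bounded below and bounded multiplicity;
- at $a=b=0$, we have $|D\Theta^{-j}\partial_ax^u|+|D\Theta^j\partial_bx^s|\le Ce^{-\kappa_0jh}$ for $j\ge0$.

Put $\nu=\kappa_0/(2L)$ and $\ell=h^A$, with $A$ fixed. Let $\langle\cdot\rangle$ denote integration in $z$ and averaging over $|a|,|b|\le\ell$. We claim that
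$$\big\langle|v(x^u(z,a))-v(x^s(z,b))|\big\rangle=O(\ell^{\nu/2}).\tag{4.8}$$

Average also over $|b'|\le\ell^{1+\nu}$, and set $X=\Xi(z,a,b)$ and $X'=\Xi(z,a,b')$. Choose $j$ with $e^{Ljh}\asymp\ell^{-1/2}$. Taylor's formula at $x(z)$ and (4.4) give
$$|\Theta^jX-\Theta^jX'|\le C\big(\ell e^{-\kappa_0jh}+\ell^2e^{Ljh}\big)\le C\ell^{1+\nu}.$$
The distributions of $X$, $X'$ and their images under $\Theta^j$ have bounded mass and density at most $C\ell^{-2-\nu}$. By (4.5) and Cauchy–Schwarz,
$$\big\langle|v(\Theta^jX)-v(\Theta^jX')|\big\rangle\le C\ell^{1+\nu}\ell^{-1-\nu/2}=C\ell^{\nu/2}.$$
By (4.7), removing $\Theta^j$ has negligible cost. Integrating $\nabla v$ from $b'$ to $0$ gives
$$\big\langle|v(X')-v(x^u(z,a))|\big\rangle\le C\ell^{-1}(\ell^{2+\nu})^{1/2}\|\nabla v\|_2\le C\ell^{\nu/2}.$$
Thus $\langle|v(X)-v(x^u)|\rangle=O(\ell^{\nu/2})$. The same argument with $\Theta^{-j}$ compares $v(X)$ with $v(x^s)$, and (4.8) follows.

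**Step 5: On the invariant manifolds, $v$ depends only on the energy.** Write $z=(E,\varphi)$, $g^u=v\circ\sigma^u$, $g^s=v\circ\sigma^s$ and $\alpha=h/T(E)$. Apply (4.8) at the periodic orbits, with $x^u=\sigma^u$ and $x^s=\sigma^s$. By the triangle inequality, the mean oscillation of $g^u(z,\cdot)$ on $[-\ell,\ell]$, integrated in $z$, is $O(\ell^{\nu/2})$.

For each $E$ take the largest $j$ with $e^{\kappa jh}\ell\le1$. By (4.3), and by (4.7) summed over the polynomially many values of $j$, the same bound holds for the mean oscillation on $[-\frac12,\frac12]$. Since $A$ is arbitrary, this oscillation is negligible. The same is true of $g^s$. Applying (4.8) once more shows that the two fiber averages differ negligibly. So there is a bounded function $f(z)$ with
$$\int\!\!\int_{|a|\le1/2}\big(|g^u(z,a)-f(z)|+|g^s(z,a)-f(z)|\big)\,da\,dz\approx0.\tag{4.9}$$
We take $f$ to be the fiber average of $g^u$.

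Let $e(E)=\int|f(E,\varphi+\alpha)-f(E,\varphi)|\,d\varphi$. By (4.7) with $j=1$, we have $\int_Je\approx0$. The trace inequality, applied to a translation difference in tubular coordinates about $\sigma^u$, gives
$$\int|f(E,\varphi+y)-f(E,\varphi)|\,dz\le C|y|^{1/2}.\tag{4.10}$$

We now choose the step-sizes. Put $d(\alpha)=\inf_{m\ge1}m^2\operatorname{dist}(m\alpha,\mathbb Z)$. The set $\{d<\delta\}$ has measure $O(\delta)$ in $[0,1]$, so $d^{-1/2}$ is integrable. Also $\partial_h\alpha$ is bounded below for small $h$. By Fubini's theorem, each small interval $[h_0,2h_0]$ contains an $h$ with
$$\int_Jd(\alpha)^{-1/2}\,dE\le C/h.$$
Restrict to such $h$. This choice does not depend on $v$.

For $m\ne0$, the Fourier coefficients of $f$ in $\varphi$ satisfy
$$|\hat f_m|\le C\min(1,m^2e/d)\le C(m^2e/d)^{1/4}.$$
By Cauchy–Schwarz, $\int_J|\hat f_m|\approx0$ uniformly for $0<|m|\le h^{-A}$. By (4.10), the Fejér mean of order $h^{-A}$ is $O(h^{A/2})$ from $f$ in $L^1$. Since $A$ is arbitrary, (4.9) remains true with $f$ replaced by its mean $\bar f(E)$ over $\varphi$.

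**Step 6: The ridge connects different energies.** Let $\tau_i$ be the sum of the drift coefficients preceding the $i$th kick. Fix an integer $m_0\ge1+\max|\tau_i|$, and let $S=\Theta^{2m_0}$. Let $J'$ be the middle half of $J$, and take
$$E\in J',\qquad-m_0h\le t\le-(m_0-1)h.$$
For an orbit through $\Gamma(E,t)$, only the $2m_0$ steps composing $S$ can evaluate a force on the ridge.

Write $\Gamma(E,t)=\sigma^u(E,\varphi,a_0)$, where $\partial_t\varphi=1/T$. We solve
$$S\big(\sigma^u(E,\varphi,a_*)\big)=\sigma^s(E',\varphi',b_*)$$
for $(a_*,E',\varphi',b_*)$. With $\Phi^{2m_0h}$ in place of $S$, the orbit $\Gamma$ gives a solution with $E'=E$. It is nondegenerate, because transversality means that $\partial_a\sigma^u$ is not tangent to the image of $\sigma^s$. The implicit function theorem gives a solution for $S$. As a function of $(E,t)$ it is bounded in $C^2$, and it differs from the unperturbed solution by $O(\varepsilon)$ in $C^0$ and $O(h^{M-2})$ in $C^1$.

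Step 4 applies with $z=(E,t)$ and
$$x^u=\sigma^u(E,\varphi,a_*+a),\qquad x^s=S^{-1}\sigma^s(E',\varphi',b_*+b).$$
Indeed, the backward orbit of $x^u$ and the forward orbit of $Sx^s$ miss the ridge and obey (4.3). After a bounded time these orbits enter the range of (4.9). The maps
$$(E,t,a)\mapsto(E,\varphi,a_*+a),\qquad(E,t,b)\mapsto(E',\varphi',b_*+b)$$
have Jacobians bounded below and bounded multiplicity. By (4.7) and (4.9), we may therefore replace $v(x^u)$ by $\bar f(E)$ and $v(x^s)$ by $\bar f(E')$ in (4.8), at negligible cost. With $s(E,t)=E'-E$, and since $A$ is arbitrary,
$$\int_{J'}\!\int|\bar f(E+s(E,t))-\bar f(E)|\,dt\,dE\approx0.\tag{4.11}$$

To compute $s$, note that the $i$th kick of the $j$th step occurs at $q_1=p_1(t+jh+\tau_ih)+O(h^2)$. There the ridge changes the first momentum component by $-c_i\varepsilon w'(q_1/h)$. The intervening maps have derivative $I+O(h)$, and $\Phi$ conserves $G$. Hence
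$$s(E,t)=-\varepsilon p_1\sum_{j\in\mathbb Z}\sum_ic_i\,w'\big(p_1(t/h+j+\tau_i)\big)+O(\varepsilon h).$$

Group the $\tau_i$ by their residues modulo $1$. Since $\sum c_i=1$, some group has nonzero total weight. If the support of $w$ is small enough, different groups never contribute at the same $t$. Moreover, $w'$ takes both signs and $t/h$ runs over a full period. So $s(E,\cdot)$ takes every value in $[-c\varepsilon,c\varepsilon]$ for some $c>0$.

Since $|\partial_ts|\le1$, the area formula and (4.11) give
$$\int_{J'}\int_{-c\varepsilon}^{c\varepsilon}|\bar f(E+y)-\bar f(E)|\,dy\,dE\approx0.$$
Divide $J'$ into $O(1/\varepsilon)$ equal intervals of length at most $c\varepsilon/2$, and compare neighboring averages. Because $\varepsilon$ is a fixed power of $h$, it follows that $\bar f$ differs negligibly from a constant in $L^1(J')$.

**Step 7: Comparison with the Gibbs density.** On $J'\times\mathbb T\times[-\frac12,\frac12]$, the function $v\circ\sigma^u$ is now within $o(1)$ of a constant in $L^1$. The Gibbs density of $U+W_h$ satisfies $\pi\circ\sigma^u=Z^{-1}e^{-\beta E}+o(1)$, which stays a fixed distance from all constants. By (4.6), $\|v-\pi\|_{L^2(K_1)}$ is bounded below. The same then holds for the original admissible function.

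This lower bound depends only on $J'$, $Z$, the $H^1$ bounds on $v$ and $\pi$, and the constant in (4.6). For small $h$, all of these are uniform in $U\in\mathcal V$ and independent of $M$. ∎

*Proof of Theorem 2.3.* For fixed $h$, the function $\mathcal D(\cdot,h)$ is lower semicontinuous. To see this, let $U_i\to U$ and let $v_i$ be admissible for $(U_i,h)$. A subsequence converges weakly in $L^2$ to some $v$. The integrators preserve volume and converge locally uniformly together with their inverses, so $v_i\circ\theta_h^{U_i}$ converges weakly to $v\circ\theta_h^U$. The Gibbs densities converge in $L^2$, and norms are weakly lower semicontinuous. Thus $v$ is admissible and $\|v-\pi\|_2\le\liminf\|v_i-\pi_i\|_2$.

It follows that the sets
$$\{U\in\mathcal V:\ \mathcal D(U,h)>c_0\text{ for some }h<1/j\}$$
are open. They are dense in $\mathcal V$ by Lemma 4.4, since $M$ is arbitrary. For $U$ in their intersection there is a sequence $h_j\to0$ with $\mathcal D(U,h_j)>c_0$.

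If $h=h_j$ and $\gamma\le\gamma_*(h)$, the function given by Lemma 4.3 is admissible. Hence
$$c_0<R_0\sqrt{\bar\Delta}+\eta(h_j),$$
which bounds $\bar\Delta$ below for large $j$. The statement about $\mu_h$ follows from (2.1).

Finally, by Lemma 7.2 the neighborhoods $\mathcal V$ cover a dense open subset of $\mathcal U$. The exceptional potentials are meager in each of them, and hence in $\mathcal U$ by the Banach category theorem. ∎

## 5 Validation

This section checks the hypotheses analytically on the two examples of [5].

**Linear Oscillator.** For $U=q^2/2$ the period is constant, so Theorem 2.2 does not apply. However, Störmer–Verlet conserves $G=\frac12(p^2+(1-h^2/4)q^2)$ exactly. Using this $G$ in (4.1) gives $\epsilon_2=0$, and (2.2) holds for all $\gamma$. The same is true of two uncoupled oscillators.

Theorem 2.3 with $U_*=|q|^2/2$ shows that this behavior is exceptional. Failure is generic even among strongly convex potentials whose Hessian is uniformly close to the identity. For these potentials the Störmer–Verlet GLA has an invariant probability measure for all $\gamma>0$ and $h<2$. Indeed, one step is a linear map of spectral radius less than one, plus Gaussian noise and a bounded continuous term.

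**Double Well.** Assumption 3.3 holds for $U=q^4/4-q^2/2$. More generally, it holds for every confining polynomial of degree $2d\ge4$ with nondegenerate critical points and maxima of distinct heights.

To check **T2**, note that $T$ is analytic on each family, including the bottom of a well, and $|T'|\to\infty$ at a saddle. Rescaling gives $T'(E)\sim-cE^{1/(2d)-3/2}$ at infinity. Every family ends above at a saddle or at infinity, so $T$ is nonconstant and the zeros of $T'$ have finite order.

Thus, for any fixed number of relaxation times, all three schemes of [5] keep their full order on this example, uniformly in the friction. The force is not globally Lipschitz, so the example lies outside the theory of [5].

## 6 Conclusion

At low friction, the accuracy of GLA is decided by the almost conserved densities of its integrator (Lemmas 4.1 and 4.3). There are three cases:

1. At polynomially small friction, a modified Hamiltonian supplies such a density.
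2. In one degree of freedom, invariant circles supply one that is exactly conserved.
3. In two degrees of freedom, homoclinic orbits generically rule one out, along a sequence of step-sizes, below any negligible threshold.

Whether failure is generic for $n\ge3$, or among analytic potentials, is left open.

## 7 Appendix

### 7.1 Intersections of Trajectories

**Lemma 7.1.** *Let $n=2$. Two nonconstant trajectories $q(t)$ of equal energy either agree up to a shift or reversal of time, or meet at only countably many pairs of times. A homoclinic trajectory with $p\ne0$ passes through a point that it visits only once and that is not on the limiting periodic trajectory.*

*Proof.* At a meeting point the two speeds are equal. If the velocities are parallel, uniqueness of solutions identifies the trajectories up to shift or reversal. All other meetings are transverse, hence isolated in the plane of pairs of times.

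A homoclinic trajectory cannot meet itself with equal velocities, since it is not periodic. It cannot meet itself with opposite velocities, since $p$ would then vanish halfway between the two times. Thus all but countably many times give the required point. ∎

### 7.2 Density of Chaotic Potentials

We use the following classical facts about smooth exact monotone twist maps.

- **(a)** For each rational rotation number there are minimal periodic orbits, which are the minimizers of the action over a period. Every other minimal orbit with that rotation number is heteroclinic between two neighboring periodic ones. Each neighboring pair is joined by minimal orbits in both directions [3].
- **(b)** An essential invariant circle is a graph, and its orbits are minimal [17].
- **(c)** Suppose a number lies between the rotation numbers of two essential invariant circles but is not the rotation number of any such circle. Then the map has positive topological entropy between them [2], and hence a transverse homoclinic point [14].

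**Lemma 7.2.** *Chaotic potentials are dense in $\mathcal U$.*

*Proof.* All perturbations below are arbitrarily small in $C_b^\infty$. We may assume that $U$ has a nondegenerate local minimum at the origin, with $U(0)=0$ and frequencies of irrational ratio. Its Birkhoff normal form is
$$H=\omega\cdot I+\mathcal Q(I)+O(|I|^{5/2}),$$
with $\mathcal Q$ quadratic. Adding a multiple of $q_1^4$ near the origin changes the coefficient of $I_1^2$, so we may assume $\mathcal Q(\omega_2,-\omega_1)\ne0$.

Fix a small energy $E$, and work near the torus $\omega_1I_1=\omega_2I_2=E/2$. In the variables $(\varphi_1,I_1/E)$, the return map to $\{\varphi_2=0\}$ is an integrable map with twist of order $E$, perturbed by $O(E^{3/2})$. Moser's small twist theorem [19] gives a thin annulus bounded by invariant circles, for $U$ and for all nearby potentials. Fix a rational number $\varrho$ strictly between their rotation numbers.

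Consider the torus swept out by any essential invariant circle in this annulus. After scaling by $\sqrt E$, its projection to configuration space is uniformly close to $(\varphi_1,\varphi_2)\mapsto(a_1\cos\varphi_1,a_2\cos\varphi_2)$, with $a_1,a_2>0$. By a degree argument on $(0,\pi)^2$, this projection covers a fixed disc $\mathcal B$ about the origin.

Up to sign, the return map is generated by the action $\int I\cdot d\varphi$. For the potential $U+sW$, the $s$-derivative of this action at fixed endpoints and energy is $-\int W\,dt$. Given $W\ge0$, we may therefore choose the sign of a small $s$ so that the generating function strictly increases on segments that meet $\{W>0\}$ and is unchanged on all others. Call this *penalizing* $\{W>0\}$. To apply (a), extend the generating function to the whole cylinder, and extend its increments by a nonnegative cutoff. Minimal orbits of rotation number $\varrho$ stay in the annulus.

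First choose a minimal periodic orbit of rotation number $\varrho$, and penalize the complement of its trajectory. By Lemma 7.1, at most two minimal periodic orbits remain. For each neighboring pair and each direction, select one minimal heteroclinic orbit. Up to translation this gives finitely many orbits. Together with the periodic ones, their trajectories form a compact set of measure zero. Penalize a small disc $\mathcal B'\subset\mathcal B$ disjoint from this set.

The selected orbits keep their actions, and no action has decreased. The minimal periodic orbits are therefore unchanged. Comparing any new minimal heteroclinic orbit with the selected one having the same limits shows that it pays no penalty. So every minimal orbit of rotation number $\varrho$ now avoids $\mathcal B'$. By (b) and the covering property, there is no essential invariant circle with this rotation number. By (c), the flow has a transverse homoclinic orbit.

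It remains to arrange $p\ne0$. By the Smale–Birkhoff theorem, there is a transverse homoclinic orbit that follows this one three times, with two waiting times of very different lengths near the periodic orbit. Its distance from the periodic trajectory in configuration space is not an even function about any time. A trajectory is even about any time at which $p=0$, so this orbit has no such time. ∎
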